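# A complexity dichotomy for positive monotone acceptance criteria in simulated annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider simulated annealing at a fixed temperature, with an acceptance probability that is any positive nonincreasing function of the cost difference. If this function satisfies detailed balance, the stationary distribution is a Boltzmann distribution. We prove that in every other case it is PSPACE-hard to approximate the stationary probability of a single bit to within a constant. This holds for single-bit flips and quadratic cost functions, with a degree bound and a finite set of coefficients that depend only on the criterion. Unless the polynomial hierarchy collapses, the Metropolis criterion is therefore the only nonconstant criterion of this kind that accepts all improvements and has efficiently computable stationary weights.

## 1 Introduction

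Much of the theory of simulated annealing rests on detailed balance. Is that a convenience or a necessity? Might some other acceptance criterion have a different, but equally explicit, stationary distribution?

The question is prompted by Schuur's classification of acceptance criteria [14]. One of his requirements is that an explicit expression for the stationary distribution be easy to obtain. He replaces it by detailed balance, which is sufficient, and classifies the criteria that result.

We show that for positive nonincreasing functions $D$ of the cost difference nothing is lost by this replacement. For every such $D$ that violates detailed balance, however slightly, we prove the following.

(i) Single-bit flips under $D$, with a suitable quadratic cost function, simulate any network of finite automata of bounded degree.

(ii) Approximating the stationary probability of one bit to within a constant is PSPACE-hard.

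(iii) Unless the polynomial hierarchy collapses, no circuits of polynomial size compute the unnormalized stationary weights on $N$ bits, even to within a factor $2^{\sqrt N}$.

These are worst-case statements at a fixed temperature. The degrees and coefficients of the hard cost functions depend on $D$ but not on $N$. Every proposed flip is thus accepted with probability bounded away from zero, and the hardness has to survive a constant level of noise.

Section 2 describes the model and earlier work. Section 3 proves the simulation theorem. In section 4 we use it to store the outcome of an exponentially long computation in the stationary distribution. We end with new characterizations of the Metropolis and Barker criteria.

## 2 Annealing at a fixed temperature

### 2.1 The Markov chain

Configurations are vectors $z\in\{0,1\}^N$. The coordinates are called *units*, and unit $u$ is *on* if $z_u=1$. We use the cost functions of Boltzmann machines [1], or equivalently of Ising models with fields:
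$$f(z)=\sum_u f_uz_u+\sum_{u<v}f_{uv}z_uz_v. \tag{2.1}$$
For a finite set $W\subset\mathbb R$, let $\mathcal Q(W,\Delta)$ consist of those $f$ whose nonzero coefficients lie in $W$ and in which each unit interacts with at most $\Delta$ others.

A *criterion* is a nonincreasing function $D:\mathbb R\to(0,1]$. The algorithm picks a uniformly random unit and flips it with probability $D(x)$, where $x$ is the resulting increase in cost. This chain is irreducible, so it has a unique stationary distribution $q$.

We work with the continuous-time version, which has the same $q$. Each unit has an independent Poisson clock of rate one. Each ring carries a uniform mark in $[0,1]$, and the unit flips if the mark is at most $D(x)$.

### 2.2 Reversible and irreversible criteria

Call $D$ *reversible* if, for some $\beta\ge0$,
$$D(x)=e^{-\beta x}D(-x)\qquad(x\in\mathbb R). \tag{2.2}$$
Detailed balance then gives $q(z)\propto e^{-\beta f(z)}$. Apart from the constants, these are the monotone members of the class found in [14, Theorem 4.1].

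Suppose that $D$ is irreversible. The odd function $\log(D(x)/D(-x))$ is monotone and not linear, so it is not additive. After changing signs if necessary, we obtain numbers with
$$x_1+x_2+x_3=0,\qquad \lambda:=\prod_{i=1}^3\frac{D(x_i)}{D(-x_i)}>1. \tag{2.3}$$
Examples are the heavy-tailed criteria of Tsallis and Stariolo [17], the probit rule, the noisy majority-vote rule, and any proper mixture of two different Metropolis criteria.

Write
$$D_\pm=\lim_{x\to\pm\infty}D(x),\qquad \omega=D_-+D_+,\qquad \gamma=(D_--D_+)/\omega .$$
For irreversible $D$ we have $\gamma>0$. All flip rates lie in $[D_+,D_-]$, and therefore
$$|q(z_u=1)-\tfrac12|\le\gamma/2. \tag{2.4}$$
An estimate with error $\gamma/2$ thus costs nothing. We shall prove that error $\gamma/3$ is PSPACE-hard.

### 2.3 Earlier work

The search for an analogue of the Boltzmann formula without detailed balance is discussed in [5]. Bhatnagar, Bogdanov and Mossel [3] prove that testing the convergence of a chain given by a circuit is PSPACE-complete. Braverman, Rojas and Schneider [4] give space lower bounds for invariant measures of noisy maps. That irreversibility can stabilize computation against noise is the theme of [2] and [6].

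Closest to section 3 is the work of Stahl, Lake and Khemani [15]. They show that suitably designed Brownian ratchets and pumps, in general with multi-spin interactions, simulate arbitrary probabilistic cellular automata. In our problem the update rule is prescribed and is the same for every unit, and only fields and pair couplings may be chosen.

Section 4 borrows von Neumann's bundles [12], restoration by expanders as in Pippenger [13], and the local clocks of Nakamura [11]. These tools protect a computation that has been started correctly. A further argument is needed to control the stationary distribution.

## 3 Simulation of automata networks

Fix an integer $d$ and an alphabet $\Sigma$ whose size is a power of two. One symbol is called *blank*. A *network* is a finite set of *cells*. Each cell $c$ has a set $\mathrm{In}(c)$ of other cells as inputs, and a rule $F_c:\Sigma^{\mathrm{In}(c)}\to\Sigma$. Two cells are *adjacent* if one is an input of the other. Each cell has at most $d$ adjacent cells.

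A *realization* consists of $W$, $\Delta$, a *period* $\ell>0$, and a polynomial-time construction of a cost function in $\mathcal Q(W,\Delta)$ for every network. Each cell receives a block of at most $\Delta$ units, and only units of equal or adjacent cells interact. Certain states of a block are called *resting*. Each of them has a value in $\Sigma$, and every symbol occurs as a value. A cell that is not resting has the value blank. We write $\sigma_c$ for the value of $c$.

A cell is *frozen* while the clocks of its block are switched off. The realization has *parameters* $(h,\delta)$ if the following hold for every network, every initial configuration, and every set of initially resting cells kept frozen during $[0,\ell]$.

**(R1)** Each cell rests at time $\ell$ with probability at least $1-\delta$.

**(R2)** Suppose that $c$ is not frozen and that all cells within distance two of $c$ rest at time $0$, with values $\sigma$. Then the law of the value of $c$ at time $\ell$ is within $\delta$, in total variation, of the law that gives $F_c(\sigma)$ with probability $h$ and $\sigma_c$ otherwise.

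**Lemma 3.1** *Let $D$ be irreversible with $D_+=0$. For each $\varepsilon>0$ there is a realization with $0<h\le\varepsilon$ and $\delta\le\varepsilon h$.*

**Proof** We choose an integer $K$, then $h$, then a large $E$, and finally $M\ge3E$ with $D(M-E)\le D(E)^2$. Constants $C$ may depend on $D,\Sigma,d,K$ only, and $o(1)$ refers to $E\to\infty$.

*A one-way path.* Put $L=6K+2$. Let $e_0=e_L=-E$ and $e_1=0$. Let the increments $e_{i+1}-e_i$, $1\le i\le 6K$, run $2K$ times through the numbers $x_1,x_2,x_3$ of (2.3). Then $e_{L-1}=0$, and all $|e_i|\le E$ for large $E$.

Consider the walk that jumps from $i$ to $i\pm1$ at rate $D(e_{i\pm1}-e_i)$ and stops at $0$ or $L$. Its rates lie between $\kappa=D(\max|x_i|)$ and $1$, so its expected duration is at most $C$. Let $\psi(i)$ be the probability of stopping at $L$. Then $p:=\psi(1)\ge1/C$. Multiplying the identities
$$D(e_{i+1}-e_i)\,(\psi(i+1)-\psi(i))=D(e_{i-1}-e_i)\,(\psi(i)-\psi(i-1))$$
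for $0<i<L$ gives
$$1-\psi(L-1)=p\lambda^{-2K}. \tag{3.1}$$

*The cost function.* The block of $c$ has a *home* unit for each symbol. For each input pattern $\xi$ and each $a\ne F_c(\xi)$ it has a *street* $v_0,\dots,v_{L/2}$. Here $v_0$ is the home of $a$, $v_{L/2}$ is the home of $F_c(\xi)$, and the other units are new *interior* units. Consecutive units form a *link*. Put $e(v_i)=e_{2i}$ and $e(v_iv_{i+1})=e_{2i+1}$.

The following pairs are *conflicts*:

- two units of one block that are not linked;
- an interior unit of a street of $c$ with pattern $\xi$, together with any unit of an input $c'$ other than the home of $\xi_{c'}$.

A conflict is *active* if both its units are on. Define
$$f(z)=\sum_u(e(u)-M)z_u+\sum_{\text{links}}\big(M+e(uv)-e(u)-e(v)\big)z_uz_v+2M\sum_{\text{conflicts}}z_uz_v. \tag{3.2}$$

The links form no triangles. A block with no active conflict is therefore *empty*, or has only one unit $v_i$ on (position $2i$ of a street), or has only $v_i,v_{i+1}$ on (position $2i+1$). In position $i$ it contributes $e_i-M$ to the cost. It *rests* with value $a$ if only the home of $a$ is on. In positions $0<i<L$ it *travels*.

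Call a flip a *fault* if it activates a conflict, or if it empties a block that has no active conflict. The link coefficients in (3.2) are nonnegative, so a fault costs at least $M-E$ and has rate at most $D(E)^2$. Switching off a unit of an active conflict lowers the cost, and so has rate at least $\kappa$. The same holds for switching on a unit of an empty block without activating a conflict.

In the absence of faults, a travelling cell with no active conflict performs exactly the walk above. Indeed, any unit of another block that conflicts with a unit of the street conflicts with all its interior units. Such a unit is therefore off, and no step is obstructed.

Apart from faults, a resting cell with no active conflict can only *enter* a street, at either end, at rate $D(E)$. If all adjacent cells rest, the streets it can enter are those at its home whose pattern agrees with the inputs.

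*Proof of (R1).* Put $\ell=h/(pD(E))$, and consider the last $D(E)^{-1/2}$ time units of the period. With probability $1-o(1)$ they contain no fault within distance two of $c$ and no entry within distance one. We follow the process until the first such event.

Each active conflict touching $c$ or an adjacent cell contains a unit that is not frozen, so it disappears at rate at least $\kappa$. Once these conflicts have gone, each of these cells can only progress from empty to travelling to resting, possibly skipping the middle stage. Their total expected travelling time is at most $C$. Whenever $c$ is empty and no adjacent cell travels, $c$ is filled at rate at least $\kappa$. Hence the expected time until $c$ rests for good, or the process is stopped, is at most $C$. Markov's inequality gives (R1) with error $o(1)$.

*Proof of (R2).* A fault within distance two of $c$ occurs during the period with probability at most $C\ell D(E)^2=o(1)$. Two or more entries within distance one occur with probability at most $Ch^2$. Each entry initially available to $c$ is the first of these entries with probability $h/p+O(h^2)$.

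If $\sigma_c\ne F_c(\sigma)$, exactly one entry is available. It leads to the value $F_c(\sigma)$ with probability $p$, and otherwise back to $\sigma_c$. If $\sigma_c=F_c(\sigma)$, at most $|\Sigma|$ entries are available. By (3.1), each changes the value with probability $p\lambda^{-2K}$. By (R1), the walk is unfinished at time $\ell$ with probability $o(1)$.

The total error is at most $|\Sigma|\lambda^{-2K}h+Ch^2+o(1)$. Choosing $K$, $h$ and $E$ in this order makes it at most $\varepsilon h$. □

If $D_+>0$, every move has rate at least $D_+$, so penalties cannot forbid anything. We then use the noise itself to drive the updates.

**Lemma 3.2** *The conclusion of lemma 3.1 also holds if $0<D_+<D_-$.*

**Proof** Identify $\Sigma$ with the bit strings of a fixed length. A *pool* is a set of $\nu$ units. If a fraction $\rho$ of them is on, its *level* is
$$y=\frac{\omega\rho-D_+}{D_--D_+}.$$
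Thus $|y|\le1/\gamma$, and one flip changes $y$ by $s=1/(\gamma\nu)$. We denote a pool and its level by the same letter.

*The cost function.* The block of $c$ contains single units $u_1,\dots,u_J$, called *drivers*. It also contains pools $P$ and $Q$, pools $Y_\xi,Z_\xi$ for each input pattern $\xi$, and a pool $X_i$ for each bit.

Let $\mu_\xi$ be the following sum over the bit pools $X$ of all inputs of $c$. A pool contributes $X$ where $\xi$ has bit $0$, and $1-X$ where $\xi$ has bit $1$. Let $e_{\xi i}$ be $1$ or $-1$ according as bit $i$ of $F_c(\xi)$ is $1$ or $0$. Let $S$ be the number of drivers that are on, and put $\theta=J^{-2}$. Up to an additive constant, set $f=-\Lambda\sum_c\Phi_c$, where
$$\begin{aligned}\Phi_c={}&\Lambda_3S+\Lambda_2P\,(S-J+\tfrac12)+\Lambda_1Q\,(P-\theta)\\&+\sum_\xi\Big[Y_\xi\big(4(Q-1)+Z_\xi+w_2(\tfrac12-\mu_\xi)\big)-\tfrac12Z_\xi\Big]\\&+w_1\sum_i\Big[\tfrac12(X_i-\tfrac12)^2+2X_i\sum_\xi e_{\xi i}Z_\xi\Big].\end{aligned} \tag{3.3}$$
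We choose $h,w_1,w_2,\eta$ small, with $\eta\le0.01$, and then $J,\Lambda_1,\Lambda_2,\Lambda_3,\nu,\Lambda$ large, each in terms of its predecessors. Here $o(1)$ refers to $J\to\infty$.

Say that a pool or driver is *pushed up* if switching a unit on lowers the cost and switching a unit off raises it. *Pushed down* means the reverse. Differentiating (3.3) gives the following.

- Drivers are always pushed up.
- $P$ is pushed up if $S=J$, and down otherwise.
- $Q$ is pushed up if $P\ge2\theta$, and down if $P\le\theta/2$.
- $Y_\xi$ is pushed according to the sign of $4(Q-1)+Z_\xi+w_2(\frac12-\mu_\xi)$.
- $Z_\xi$ is pushed up if $Y_\xi\ge3/4$, and down if $Y_\xi\le1/4$.
- $X_i$ is pushed up if $H_i>s/2$, and down if $H_i<-s/2$.

In the last line
$$H_i=X_i-\tfrac12+2\sum_\xi e_{\xi i}Z_\xi+\frac{w_2}{w_1}\sum\pm Y',$$
where $Y'$ runs over the $Y$-pools of the cells having $c$ as input. If all $|Z_\xi|\le2\eta$, then, whatever the other cells do,
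$$|H_i-(X_i-\tfrac12)|\le1/20. \tag{3.4}$$

*Pools and drivers.* An unfrozen level has drift $\omega(I-y)$ with $I\in[0,1]$. Only finitely many cost differences occur. So as $\Lambda\to\infty$, $I$ tends uniformly to $1$ when the pool is pushed up, and to $0$ when it is pushed down. The martingale part of a level has variance $O(\ell/\nu)$ over a period, and $\ell$ will not depend on $\nu$ or $\Lambda$. By Doob's inequality, with probability $1-o(1)$ all unfrozen levels within distance one of $c$ satisfy
$$y(t)=e^{-\omega(t-t')}y(t')+\int_{t'}^t\omega e^{-\omega(t-r)}I(r)\,dr+o(\theta) \tag{3.5}$$
for $0\le t'\le t\le\ell$. We work on this event.

Up to a coupling error $o(1)$, the unfrozen drivers near $c$ are independent two-state chains. Each is on with stationary probability $\pi=D_-/\omega<1$. Call the event $S=J$ a *hit*, and call the drivers *calm* if $S\le(1+\pi)J/2$.

From a calm or stationary start, the probability that $S=J$ at a given time is exponentially small in $J$. The total flip rate is at most $J$, so the same is true of a hit in a given interval of length $J$. From any start, the drivers can be coupled with stationary ones by time $J$, with probability $1-o(1)$.

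Define $\ell$ so that stationary drivers have a hit in $[0,\ell]$ with probability $h$. Then $\ell/J\to\infty$, and from a calm start the probability of a hit is $h+o(1)$.

A cell *rests* if its drivers are calm, $|P|\le\theta/4$, all of $|Q|,|Y_\xi|,|Z_\xi|$ are at most $\eta$, and each $X_i$ is within $\eta$ of $0$ or $1$. These bits are its value.

*Proof of (R1).* With probability $1-o(1)$, the last $J$ time units contain no hit and end with calm drivers. By (3.5), all levels approach $[0,1]$, and $P$, $Q$, the $Y_\xi$ and the $Z_\xi$ decay one after another. They enter their resting ranges within time $O(\log J)$ and stay there. By (3.4), each $X_i$ then converges to $0$ or $1$ as soon as it leaves $(0.3,0.7)$.

To show that it does leave, we bound the drift of $|H_i|$ while $0.3<X_i<0.7$ and the $Z_\xi$ are pushed down and within $\eta$ of $0$.

- The terms of $H_i$ other than $X_i$ have drift $O(\eta+w_2/w_1)$. By convexity they contribute at least $-O(\eta+w_2/w_1)$.
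- If $|H_i|>s/2$, the flips in $X_i$ contribute at least $0.3\omega-o(1)$.
- If $|H_i|\le s/2$, no flip in $X_i$ decreases $|H_i|$. Those in one direction increase it by $s\ge1/\nu$, at total rate at least $\nu D_+^2/\omega$.

The drift is thus at least a positive constant independent of $J$. Since $H_i$ is bounded, optional stopping shows that this situation lasts for a bounded expected time. Markov's inequality gives (R1) with error $o(1)$.

*Proof of (R2).* In an initially resting cell without a hit, the pools $P,Q,Y_\xi,Z_\xi$ stay pushed down. By (3.4), its $X_i$ stay within $2\eta$ of their bits, whatever the other cells do. The probability that both $c$ and one of its inputs have a hit is at most $dh^2+o(1)$.

It remains to treat a hit at $c$ while the inputs keep their pattern $\xi^*$. Then $\mu_{\xi^*}\le1/4$, and $\mu_\xi\ge3/4$ for $\xi\ne\xi^*$. Also $Q\le1+o(1)$ throughout. For $\xi\neq\xi^*$, the pool $Y_\xi$ is therefore pushed down as long as $Z_\xi\le2\eta$, while $Z_\xi$ is pushed down as long as $Y_\xi\le1/4$. By (3.5), both stay within $2\eta$ of $0$.

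With probability $1-o(1)$ the first hit lasts at least $J^{-3/2}$. This raises $P$ to order $J^{-3/2}$ or more, so $P$ stays above $2\theta$ for a time tending to infinity. Within bounded time $Q$ exceeds $1-\eta$. Since $Z_{\xi^*}\ge-2\eta$, the pool $Y_{\xi^*}$ is then pushed up, and $Z_{\xi^*}$ follows it.

Once $Z_{\xi^*}\ge1-\eta$, each $H_i$ has the sign of $e_{\xi^*i}$ and is bounded away from zero. The $X_i$ therefore move to the bits of $F_c(\xi^*)$. They remain there, because a positive $Z_{\xi^*}$ only reinforces them.

Hits in the last $J$ time units have probability $o(1)$. Together with (R1), this gives (R2) with error $dh^2+o(1)$. □

We now pass from single cells to large sets of cells. From here on, time is counted in periods.

**Theorem 3.1** *Let $D$ be an irreversible criterion and let $0<\varepsilon<1$. There are a realization with $h,\delta\le\varepsilon$ and a constant $\alpha>0$ with the following property. Take any network, initial configuration, nonempty set $B$ of cells and $U\subseteq\Sigma$. Let $x(t)$ and $g(t)$ be the fractions of cells in $B$ with $\sigma_c\in U$ and with $F_c(\sigma)\in U$ at time $t$. Then*
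$$\Pr\big(|x(2)-(1-h)x(1)-hg(1)|>\varepsilon h\big)\le2e^{-\alpha|B|}. \tag{3.6}$$
*This remains true if some initially resting cells are frozen during the first period, and some of these, outside $B$, also during the second.*

**Proof** The expression inside the absolute value is an average of variables $R_c\in[-1,1]$, one for each $c\in B$. Apply (R1) to the first period and (R2) to the second. This gives $|\mathbb ER_c|\le(2+d+d^2)\delta$, which the lemmas allow us to make at most $\varepsilon h/2$.

Let $N_c$ be the event that clocks ring at increasing times, during the two periods, along some self-avoiding path of $r$ interacting units ending in the block of $c$ or of an input of $c$. Then $\Pr(N_c)\le C(2\ell\Delta)^r/r!$. Fix $r$ so that this is at most $\varepsilon h/16$.

Outside $N_c$, the variable $R_c$ equals the variable $R_c'$ obtained by switching off all clocks at distance more than $r$ from those blocks. Hence $R_c$ lies between the two variables $R'_c\pm2\cdot\mathbf 1_{N_c}$. Their means are at most $3\varepsilon h/4$ in absolute value, and they depend only on clocks within bounded distance of $c$.

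We can therefore split $B$ into boundedly many classes, within each of which these variables are independent. Hoeffding's bound on moment generating functions, combined over the classes by Hölder's inequality as in [8], gives (3.6). □

## 4 Complexity of the stationary distribution

**Theorem 4.1** *Let $D:\mathbb R\to(0,1]$ be nonincreasing.*

*(a) If $D$ satisfies (2.2), then $q(z)\propto e^{-\beta f(z)}$ for every $f$.*

*(b) Otherwise there are $W$ and $\Delta$, depending only on $D$, for which the following problem is PSPACE-hard under polynomial-time Turing reductions: given $f\in\mathcal Q(W,\Delta)$ and a unit $u$, approximate $q(z_u=1)$ to within $\gamma/3$.*

*In case (b), the reduction maps an instance of a PSPACE-complete problem to one cost function on $N$ units and two disjoint, polynomial-time decidable events $S_{\rm yes}$ and $S_{\rm no}$. The event naming the right answer has stationary probability at least $1-\exp(-\Omega(N^{4/5}))$.*

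Part (a) was noted in section 2.2. For (b), we first write a program that can be restarted at arbitrary moments without ever giving a wrong answer. We then protect it against noise. Finally we arrange that restarts, although rare, are far more frequent than errors.

### 4.1 A program that tolerates restarts

Fix a one-tape machine that decides a PSPACE-complete language in linear space. Such a machine exists by padding. We may assume that it halts on its last square and stays there.

Place the squares at the even members of the *sites* $1,\dots,n$, with $n$ odd. Split each step into two half-steps. First each odd site records the contents of its neighbours. Then each even site computes its new content from these records. This gives a table of symbols from a fixed alphabet,
$$A_j(\tau+1)=G_j\big(A_{j-1}(\tau),A_{j+1}(\tau)\big), \tag{4.1}$$
in which $A_j(\tau)$ is defined for $\tau\ge0$, $\tau\equiv j\pmod 2$, and missing neighbours are omitted.

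Call a symbol at site $n$ *final* if it records a halting state. The first final entry $A_n(\tau_*)$ has $\tau_*\le2^{O(n)}$, and all final entries carry the right answer.

Define labels by $[\tau]=\tau$ for $\tau\le1$ and $[\tau]=2+(\tau\bmod4)$ otherwise. Then $[\tau]$ determines $[\tau+1]$. Moreover, $[\tau]=[\tau']$ implies $\tau=\tau'$ whenever $|\tau-\tau'|\le2$ or $\tau\le1$.

The *variables* of the program are relays $r_0,\dots,r_R$, the sites, and an output $o$. Relays hold $\#$ or $\mathsf{go}$. Sites hold $\#$ or a pair consisting of a label and a table symbol. The left neighbour of site $1$ is $r_R$.

A *command* assigns a value to one variable when its *guard*, a conjunction of equalities on other variables, holds. It is then *enabled*. The commands are as follows.

- **(C0)** Set $r_0:=\mathsf{go}$ unconditionally. For $i\ge1$, copy $r_{i-1}$ to $r_i$.
- **(C1)** If the left neighbour of site $j$ holds $\#$, set site $j$ to $\#$.
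- **(C2)** If $j<n$, its left neighbour holds a value other than $\#$, and its right neighbour holds $\#$, set site $j$ to $([\tau],A_j(\tau))$ with $\tau=j\bmod2$.
- **(C3)** If the neighbours of site $j$ hold $([\tau],a)$ and $([\tau],a')$, set it to $([\tau+1],G_j(a,a'))$. For $j=1$ the left condition is $r_R=\mathsf{go}$. For $j=n$ there is no right condition. For $j=n-1$ the command is omitted if $a'$ is final.
- **(C4)** If site $n$ holds a final symbol, set $o$ to its answer.

Guards of commands that give different values to one variable are mutually exclusive. A variable is *excited* if an enabled command would change it.

Call an assignment of the sites *sound* if each site not holding $\#$ holds $([\tau_j],A_j(\tau_j))$ for some $\tau_j$, and the following hold.

(i) $|\tau_j-\tau_{j+1}|=1$ if neither of the two sites holds $\#$.

(ii) $\tau_j=j\bmod2$ if site $j+1$ holds $\#$ and site $j$ does not.

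**Lemma 4.1** *(a) Every command preserves soundness, even if the conditions on $r_R$ are ignored.*

*(b) Start with all relays and sites at $\#$, and disregard $o$. In every reachable assignment, a command that excites a variable has no excited variable in its guard. Every execution makes at most $2^{O(n)}$ changes. When no variable is excited, site $n$ holds a final symbol.*

**Proof** (a) Command (C1) creates no new instance of (i) or (ii). Command (C2) changes site $j$ only if it holds $\#$, by (ii). In that case the site to its left, if any, has its initial time, so (i) and (ii) persist.

For (C3) with $1<j<n$, the two neighbours have equal times. This follows from (i) if site $j$ holds a pair, and from (ii) if it holds $\#$, by the property of labels noted above. So for every $j$ the neighbouring sites have a common time $\tau$. By (4.1), we may put $\tau_j=\tau+1$.

(b) In the order $r_0,\dots,r_R,1,\dots,n$, the variables holding $\#$ always form a final segment. There are thus two kinds of excited variable.

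- The first variable holding $\#$ is excited. Its right neighbour is not. Nor is its left neighbour, by (C0) or (ii).
- A site holding a pair can be excited only if all neighbouring sites have time $\tau_j+1$. These neighbours are then not excited, and neither is $r_R$.

This proves the first claim. Times only increase, and the omission in (C3) ensures $\tau_n\le\tau_*$. Hence all $\tau_j\le\tau_*+n$, which bounds the number of changes.

If nothing is excited, no $\#$ remains. If in addition site $n$ did not hold a final symbol, a site of least time would be excited. □

### 4.2 Protection against noise

Let $\Sigma$ contain the values above and a separate blank. Represent each variable $v$ by a *bundle* $B_v$ of cells. Let $k$ and $m$ be the least powers of $4$ that are at least $n^2$ and $n^4$ respectively, and define $R$ by $m=4^Rk$. The bundle of $r_i$ has $4^ik$ cells. The bundles of the sites and of $o$ have $m$ cells. We assume that $n$ is large.

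We use the following fact. For each $\zeta>0$ there are explicit regular multigraphs on $4^i$ vertices, of degree depending only on $\zeta$, whose normalized nontrivial eigenvalues are at most $\zeta$ in absolute value. Powers of the Margulis graphs will do [7, Section 8].

Each cell of $B_v$ receives a *sample* from $B_w$, for $w=v$ and for each of the at most two variables $w$ in the guards of $v$. To define it, put such a graph on $B_w$, identify $B_v$ with one or four copies of $B_w$, and take neighbourhoods. Occurrences of a cell in its own sample are read as blank. They form a fraction at most $\zeta+1/k$ of that sample.

Call a cell *accurate* if, in each of its samples, the frequency of every symbol is within $0.01$ of its density in the sampled bundle. Before the correction for self-occurrences, the mean square deviation of each frequency is at most $\zeta^2$. By Chebyshev's inequality we can fix $\zeta$ so that, in every configuration, at least $99\%$ of each bundle is accurate.

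The rule of a cell in $B_v$ is as follows.

1. If some command for $v$ has all the values required by its guard at sample frequency above $0.8$, select the value of that command.
2. Otherwise select the symbol filling more than half of the sample from $B_v$, or blank if there is none.

This network has bounded degree $d$. Apply theorem 3.1 with $\varepsilon=\gamma/100$. The resulting cost function is computable in polynomial time and has $N=\Theta(n^5)$ units.

Call step $t$ *good* for $v$ if, for $B=B_v$ and all $U\subseteq\Sigma$,
$$|x(t+1)-(1-h)x(t)-hg(t)|\le0.01h. \tag{4.2}$$
In a good step, densities change by at most $0.02$. If moreover no accurate cell selects a symbol of $U$, then
$$x(t+1)-0.02\le(1-h)\,(x(t)-0.02). \tag{4.3}$$
Fix an integer $T$ with $(1-h)^T\le0.01$.

We say that $v$ *shows* a nonblank symbol if that symbol has density at least $0.7$ in $B_v$. It is *clean* if the density is at least $0.97$. A command is *visible* if all values required by its guard are shown. Accurate cells obey only visible commands.

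As long as the steps are good for $v$, we have three facts.

**(F1)** If $v$ shows $a$ at time $s$, shows $b\ne a$ at a later time $t$, and shows nothing in between, then a command $v:=b$ is visible at some time strictly between $s$ and $t$.

To see this, take the last time before $t$ at which the density of $b$ is at most $0.4$. The density then exceeds $0.38$, so this time is later than $s$. Since the density increases, (4.3) shows that some accurate cell selects $b$. It cannot do so by majority.

**(F2)** If $v$ shows $a$ at time $s$, and no command giving it another value is visible during $[s,t)$, then $v$ shows $a$ up to time $t$. It is clean from time $s+T$ on, and from time $s$ on if it was clean then.

**(F3)** If the variables in the guard of $v:=a$ are clean with the required values during $[s,t)$, then $v$ is clean with value $a$ from time $s+T$ up to time $t$.

In both cases every accurate cell selects $a$, so (4.3) applies with $U=\Sigma\setminus\{a\}$.

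Call a configuration *correct* if all sites show values, these form a sound assignment, and $o$ is clean with the right answer.

**Lemma 4.2** *(a) Starting from a correct configuration, $o$ stays clean with the right answer as long as all steps are good for the sites and for $o$. Nothing is required of the relays.*

*(b) Suppose that all relays and sites are clean with value $\#$. If subsequent steps are good for all variables, the configuration becomes correct within $2^{O(n)}$ steps and remains so.*

**Proof** (a) To each change in the value shown by a site, attach the command and the time supplied by (F1). At that time the site shows nothing, while the variables in the guard do show values. Execute these commands in order of their times. Commands with equal times do not read one another's variables, so their order is immaterial.

Whenever a site shows a value, all its earlier changes have been executed and none of its later ones has. Its shown value is therefore its value in the execution. Hence each executed command is enabled, apart from conditions on $r_R$.

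By lemma 4.1(a), the execution stays sound. Any final symbol shown by site $n$ thus carries the right answer, and (F2) applies to $o$.

(b) For the relays and sites, let $\mathrm{val}_t(v)$ be the last value shown by $v$ up to time $t$. A command visible at time $t$ is enabled in $\mathrm{val}_t$.

We claim that $\mathrm{val}_t$ follows an execution of the program. Suppose this is true so far. By lemma 4.1(b), a command that excites a variable stays enabled until that variable changes. By (F1), each new change is therefore made by an enabled command. Lemma 4.1(b) also shows that simultaneous changes can be made in any order. The claim follows by induction.

A variable that is not excited has not been excited since its last change, or since the start. By (F2), it is clean once $T$ steps have passed since then.

Now suppose that $\mathrm{val}$ is constant for $2T$ steps. All unexcited variables are clean during the last $T$ of them. By lemma 4.1(b) and (F3), an excited variable would have changed. So none is excited.

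Thus the execution ends within $2^{O(n)}$ steps, with a final symbol at site $n$. After $T$ more steps all relays and sites are clean. After another $T$ steps, (F3) makes $o$ clean with the right answer. □

### 4.3 The equilibrium

**Proof of theorem 4.1(b)** By (3.6) and the Markov property, a given step $t\ge1$ fails to be good for $v$ with probability at most
$$2^{|\Sigma|+1}e^{-\alpha|B_v|}. \tag{4.4}$$

*Restarting.* Start from any configuration and put $t_1=2+(R+n)T$. For each cell of $B_{r_0}$, fix a resting state with value $\#$. Since $W$ and $\Delta$ are fixed, all acceptance probabilities that occur exceed some constant $\kappa_0>0$.

Consider the following event for the clocks of $B_{r_0}$. Each unit that differs from its prescribed state rings once in the first period, with a mark below $\kappa_0$. There are no other rings up to time $t_1$. This event has probability at least $e^{-O(kt_1)}=e^{-O(n^3)}$.

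Conditionally on it, $B_{r_0}$ is frozen at $\#$ from time $1$ to time $t_1$, and all other clocks keep their law. By the last sentence of theorem 3.1, the bound (4.4) still holds for steps $t\ge2$ if $v\ne r_0$, and for steps $t\ge t_1$ if $v=r_0$.

Let $t_2=2^{O(n)}$ be $t_1$ plus the bound in lemma 4.2(b). Every bundle has at least $n^2$ cells, so all these steps up to $t_2$ are good with conditional probability at least $1/2$. In that case, repeated use of (F3) makes all relays and sites clean with value $\#$ at time $t_1$. By lemma 4.2(b), the configuration at time $t_2$ is correct.

Hence, from every initial configuration, the configuration at time $t_2$ is correct with probability at least $p_0=e^{-O(n^3)}$.

*Errors are rarer than restarts.* Start the process in $q$, and run it until time $t_3=\lceil m/p_0\rceil t_2=e^{O(n^3)}$. The probability that it is correct at none of the times $t_2,2t_2,\dots,t_3$ is at most $e^{-m}$.

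By (4.4), the probability that some step $1\le t<t_3$ is not good for a site or for $o$ is at most $e^{O(n^3)}e^{-\alpha m}$. Outside these two events, lemma 4.2(a) shows that $o$ is clean with the right answer at time $t_3$.

The law at time $t_3$ is $q$, and $m\ge n^4$. Let $S_{\rm yes}$ and $S_{\rm no}$ be the events that $o$ is clean with the respective answers. We have proved the last assertion of the theorem.

*Single units.* If $D_+=0$, then $\gamma=1$. Average $q(z_u=1)$ over the homes of "yes" in $B_o$. The result is at least $0.96$ or at most $0.04$, according to the answer.

If $D_+>0$, encode "yes" and "no" with first bits $1$ and $0$. Average the expected level of $X_1$ over $B_o$. By (R1) and stationarity, cells that are not resting contribute at most $\delta/\gamma\le0.01$ in absolute value. Resting cells have level within $0.01$ of their bit. The average is therefore at least $0.9$ or at most $0.1$.

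In both cases the average of $q(z_u=1)$ over a known set of units is at least $\frac12+0.4\gamma$ or at most $\frac12-0.4\gamma$, according to the answer. Estimates with error $\gamma/3$ decide which. □

### 4.4 The Metropolis and Barker criteria

We now give Schuur's requirement of an explicit stationary distribution a generous formal meaning. Call $D$ *explicit* if, for all $W$ and $\Delta$, there are circuits of size polynomial in $N$ with the following property. Given $f\in\mathcal Q(W,\Delta)$ and $z$, they output a positive integer $w(z)$ in binary such that
$$\frac{w(z)}{w(z')}\le2^{\sqrt N}\,\frac{q(z)}{q(z')}\qquad\text{for all }z,z'. \tag{4.5}$$
No normalizing constant is asked for, and the circuits need not be constructible.

**Corollary 4.1** *Assume that the polynomial hierarchy does not collapse. A nonincreasing function $D:\mathbb R\to(0,1]$ is explicit if and only if it is reversible. In particular, for nonconstant $D$ the following hold.*

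*(a) If $D(x)=1$ for all $x\le0$, then $D$ is explicit if and only if it is a Metropolis criterion, $D(x)=\min(1,e^{-\beta x})$ with $\beta>0$.*

*(b) If $D(x)+D(-x)=1$ for all $x$, then $D$ is explicit if and only if it is a Barker criterion, $D(x)=1/(1+e^{\beta x})$ with $\beta>0$.*

**Proof** If $D$ is reversible, let $w(z)$ be an integer approximation of $e^{CN-\beta f(z)}$, with $C$ a large constant. The finitely many real numbers involved are built into the circuit to sufficient precision.

Suppose that $D$ is irreversible and explicit. For the instances of theorem 4.1, sum $w$ over $S_{\rm yes}$ and over $S_{\rm no}$. By (4.5), the sum belonging to the right answer is larger by a factor $\exp(\Omega(N^{4/5}))$.

With the circuit as part of the input, both sums are #P functions. By Stockmeyer's theorem [16], every #P function can be approximated to within a factor $2$ in polynomial time with a $\Sigma_2^p$ oracle. Hence
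$$\Sigma_3^p\subseteq\mathrm{PSPACE}\subseteq\mathrm P^{\Sigma_2^p}/\mathrm{poly}.$$
The Karp–Lipton theorem [9] states that $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$ collapses the hierarchy, and it holds relative to every oracle. Applying it relative to a $\Sigma_2^p$-complete set contradicts our assumption.

Statements (a) and (b) follow by solving (2.2), which gives the criterion of [10] in the first case and the logistic function in the second. □

We do not know whether theorem 4.1(b) holds with a degree bound independent of $D$, or on a lattice of fixed dimension. Criteria that reject some moves with certainty, such as threshold accepting, are not covered.
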